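# Stepwise Searching in High-Dimensional Linear Regression: the Sharp Signal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strong the signals must be for forward addition followed by backward deletion, both stopped by the information criterion BICP, to select the true linear model. Suppose that there are $n$ observations and $p$ candidate variables, of which $d$ are relevant, and that the design satisfies the sparse Riesz condition of an order proportional to $d$. The worst-case threshold for the smallest nonzero coefficient is shown to be of the exact order $\sigma\{(\log p+d\log\log d)/n\}^{1/2}$. The upper bound allows $d$ of order $n/\log p$, coefficients of arbitrarily unequal sizes, and any fixed inflation of the penalty $2(\log p)/n$, however small. Its leading constant is sharp when $d\to\infty$ and $d\log\log d=o(\log p)$. The lower bound comes from an explicit design. We also prove that repeating the two stages $O(\log d)$ times removes the term $d\log\log d$. Neither the noise variance nor the eigenvalue bounds need to be known.

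**Keyword:** backward deletion, BICP, forward addition, Rademacher–Menshov inequality, selection consistency, sparse Riesz condition, stepwise regression.

## 1 Introduction

Data sets with far more candidate regressors than observations are now routine, and stepwise regression remains among the first tools applied to them. Its theory is delicate because each test is carried out within a model chosen from the same data. The resulting bias accumulates along the search. The question is how large a coefficient must be to survive it.

An, Huang, Yao and Zhang (AHYZ hereafter) studied one pass of forward addition and backward deletion, stopped by a criterion with penalty $2(1+\eta)(\log p)/n$ per variable. Their main result, Theorem 2, establishes selection consistency. Let $\beta_*$ be the smallest magnitude of the $d$ nonzero coefficients. Under the sparse Riesz condition, their Remark 2 obtains consistency at $\beta_*\asymp\sigma\sqrt{(\log p)/n}$ when $d\log d=O(\log p)$ and $\|X\beta\|^2=O(dn\beta_*^2)$. The inflation $\eta$ has to be at least of order $d\log d/\log p$. In this paper we prove three results under the sparse Riesz condition.

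1. The same algorithm, with any fixed $\eta>0$, is consistent if $d\log p\lesssim n$ and $\beta_*\gtrsim\sigma\sqrt{(\log p+d\log\log d)/n}$. No bound on $\|X\beta\|$ is needed.
2. This order cannot be improved. One pass therefore attains the order $\sigma\sqrt{(\log p)/n}$ uniformly if and only if $d\log\log d=O(\log p)$.
3. Repeated passes with the same criterion attain the order $\sigma\sqrt{(\log p)/n}$ whenever $d\log p\lesssim n$.

We keep the idea of AHYZ of confining the search to a deterministic collection of nearly greedy paths. There can be $d!$ such paths, so we do not apply the Bonferroni inequality to them. A maximal inequality of Rademacher–Menshov type shows that few variables ever compete along one path. A random thinning, in the spirit of Clarkson and Shor (1989), then reduces the effective number of paths to $\exp\{O(d\log\log d)\}$. The matching example is built on the Hilbert matrix, as are the classical examples for Menshov's theorem; see Kashin and Saakyan (1989). For the backward stage we combine Maurey's sampling argument (Pisier, 1981) with counting by fingerprints and containers, which goes back to Kleitman and Winston (1982).

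Forward search has been studied extensively. Wang (2009) proved a screening property. Ing and Lai (2011) proved consistency of an orthogonal greedy search followed by trimming, and Chen, Gao, Jiang and Tsay (2025) gave related results for forward regression. The last two papers use paths of length $O(\sqrt{n/\log p})$ and an $\ell_1$ bound on the regressions among the covariates. Under sparse eigenvalue conditions, $O(d)$ greedy steps are known to suffice (T. Zhang, 2011a; Cohen, Dahmen and DeVore, 2017; Somani, Gupta, Jain and Netrapalli, 2018; Kozbur, 2020). The error bounds in that line of work guarantee that all relevant variables are found when $\beta_*\gtrsim\sigma\sqrt{d(\log p)/n}$. Our first two results replace the product $d\log p$ by the sharp quantity $\log p+d\log\log d$.

The order $\sigma\sqrt{(\log p)/n}$ is necessary for any method (Wainwright, 2009), and other algorithms attain it; see, for example, C.-H. Zhang (2010) and, for random designs, Chen, Li, Tian and Zhu (2026). Closest to our third result is the FoBa algorithm (T. Zhang, 2011b; Liu, Fujimaki and Ye, 2014). Its guarantees require a stopping threshold chosen according to the noise level and the sparse eigenvalues. Yang, Wainwright and Jordan (2016) analyse local moves with a penalty proportional to a sparse projection constant, whose general bound grows with the model size. Our penalty may be arbitrarily close to $2(\log p)/n$, whatever the eigenvalue bounds.

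Section 2 describes the algorithm and bounds the effective number of forward paths. Section 3 constructs two unfavourable designs. The main results are stated in Section 4 and proved in the Appendix.

## 2 Methodology

### 2.1 Model

Let $y=X\beta+\varepsilon$, where the deterministic $n\times p$ matrix $X$ has columns of squared length $n$, and $\varepsilon$ has independent $N(0,\sigma^2)$ components. Put
$$I=\{j:\beta_j\ne0\},\qquad d=|I|\ge1,\qquad \beta_*=\min_{j\in I}|\beta_j|.$$
The algorithm below is unaffected by rescaling $y$ or the columns. We therefore work throughout in the standardized form
$$y=\mu+\varepsilon,\qquad \mu=X\theta,\qquad \|x_j\|=1,\qquad \operatorname{Var}(\varepsilon_i)=1,$$
where $\theta=\sqrt n\beta/\sigma$. Write
$$\theta_*=\sqrt n\beta_*/\sigma,\qquad \tau=\sqrt{2\log p},\qquad \ell_d=\log\log(d+15).$$
The sparse Riesz condition (Zhang and Huang, 2008) of order $d^*\le p$ is
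$$c_*\|b\|^2\le\|X_Jb\|^2\le c^*\|b\|^2\quad\text{for all }b\text{ and }|J|\le d^*. \tag{1}$$
The constants $0<c_*\le1\le c^*$ are fixed, while $p,d,d^*,X$ and $\theta$ may vary with $n$.

### 2.2 Algorithm

Let $P_J$ be the projection onto the span of the columns $X_J$, and let $P_J^\perp$ be the complementary projection. Define
$$L(J)=\|P_J^\perp y\|^2,\qquad u_{j,J}=\frac{P^\perp_{J\setminus\{j\}}x_j}{\|P^\perp_{J\setminus\{j\}}x_j\|},\qquad t_j(J)=|u_{j,J}'y|.$$
We call $t_j(J)$ the *score* of $j$. Its square is the decrease in $L$ from adding $j\notin J$, or the increase from deleting $j\in J$. For a fixed $\eta>0$, the adjusted criterion of AHYZ is
$$\mathrm{BICP}(J)=\log\{L(J)/n\}+\alpha|J|,\qquad \alpha=(1+\eta)\tau^2/n.$$
Ties between scores are resolved in favour of the smallest index.

**Stage I – Forward addition.** Begin with the variable that maximizes $t_j(\emptyset)$. Keep adding the excluded variable with the largest score as long as this strictly decreases BICP. Call the result $\widehat I_1$.

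**Stage II – Backward deletion.** Keep deleting the included variable with the smallest score as long as this does not increase BICP. Call the result $\widehat I_2$.

**Remark 1.** (i) The addition of $j$ to $J$ is accepted if and only if
$$t_j(J)^2>(1-e^{-\alpha})L(J),\quad\text{equivalently}\quad t_j(J)^2>(e^\alpha-1)L(J\cup\{j\}). \tag{2}$$
The deletion of $j$ from $J$ is accepted if and only if
$$t_j(J)^2\le(e^\alpha-1)L(J). \tag{3}$$

(ii) The estimators $\widehat I_1$ and $\widehat I_2$ are those of AHYZ. We also consider the *repeated search*, which resumes forward addition from the outcome of Stage II, deletes again, and so on. It halts when a forward stage adds nothing, and its outcome is denoted by $\widehat I_\infty$. It does halt, since every further pass strictly decreases BICP.

### 2.3 Performance of the forward search

Let $\widehat\pi$ be the sequence of variables that Stage I would choose without its stopping rule. For $\kappa\in(0,1]$ put
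$$\lambda(J)=\max_j|x_j'P_J^\perp\mu|,\qquad \mathcal A(J)=\{j:|x_j'P_J^\perp\mu|\ge\kappa\lambda(J)\}.$$
For a sequence $\pi=(j_1,\dots,j_k)$ write $J_l=\{j_1,\dots,j_l\}$ and $J(\pi)=J_k$. Call $\pi$ *admissible* if $I\not\subset J_{l-1}$ and $j_l\in\mathcal A(J_{l-1})$ for all $l\le k$. Its *pool* is $\mathcal P(\pi)=\bigcup_{l<k}\mathcal A(J_l)$. Let $\mathscr C$ be the deterministic collection of admissible sequences, including the empty one. Set
$$K=\Big\lceil\frac{32d}{c_*\kappa^2}\Big\rceil,\qquad N=8c^*K(\lceil\log_2K\rceil+2)^3,$$
$$H=\log(K+1)+K\Big\{1+\log\Big(1+\frac NK\Big)+\frac12\log\frac{2c^*}{c_*}\Big\}.$$
Note that $H\le C_0d\ell_d$, with $C_0$ depending only on $c_*,c^*$ and $\kappa$.

**Theorem 1.** *Let (1) hold with $d^*>128c^*K$.*

*(i) Every $\pi\in\mathscr C$ has length at most $K$, and $|\mathcal P(\pi)|\le N$.*

*(ii) For each $\pi\in\mathscr C$, let $F_\pi$ be an event determined by $P^\perp_{J(\pi)}\varepsilon$. Then*
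$$\sum_{\pi\in\mathscr C}E\Big[e^{\|P_{J(\pi)}\varepsilon\|^2/4}\,\mathbf 1\{\widehat\pi\text{ begins with }\pi\}\,\mathbf 1_{F_\pi}\Big]\le e^H\max_{\pi\in\mathscr C}P(F_\pi). \tag{4}$$

The order of the length bound is known from the work cited in Section 1. The new parts are the bound on the pool and (4). The latter says that a Bonferroni factor $e^H$ suffices, even when $\mathscr C$ has $d!$ members or more.

## 3 Two examples

The following designs are analysed exactly in the Appendix, so no simulation is involved. Let $c_*<1<c^*$ and
$$d\to\infty,\qquad d\le d^*\le A_0d,\qquad A_1d\log p\le n\le p, \tag{5}$$
where $A_0\ge1$ is any constant and $A_1=A_1(c_*,c^*,A_0)$ is large.

Each example specifies $o(n)$ columns. The remaining *padding* columns lie in their orthogonal complement, of dimension $n'\ge n/2$. They are chosen to satisfy (1) and to have pairwise inner products that are uniformly $o(1)$. Such columns exist. Indeed, a matrix with independent entries $\pm1/\sqrt{n'}$ satisfies (1) with probability tending to one if $n'$ exceeds a constant multiple of $d^*\log p$ (Baraniuk, Davenport, DeVore and Wakin, 2008). By Hoeffding's inequality, its inner products are at most $\sqrt{6(\log p)/n'}$ in absolute value with probability at least $1-1/p$.

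**Example 1.** The $d$ relevant columns have common inner product $-(1-c_*)/(d-1)$, and all their coefficients equal $\theta_*=M_0\tau$.

**Example 2.** Fix $\rho\in(0,1/4]$ with $\{(1+3\rho)/(1-3\rho)\}^2\le\min(c^*,1/c_*)$. Put
$$q=\lceil10/\rho\rceil,\quad G=\lfloor d/(2q+2)\rfloor,\quad W=\lfloor d^{1/4}\rfloor,\quad \Lambda=\log(1+W),$$
$$m=\lceil\sqrt\Lambda\rceil,\qquad \omega=1-\rho/2,\qquad \nu=\rho/\sqrt{d^*}.$$
For integers $s$ define
$$T(s)=\{1-\log(1+|s|)/\Lambda\}_+,\qquad h(s)=T(s)-T(s+1).$$
Take orthonormal vectors $f_l$ ($l\le d-1-G$), $f_g^\circ$ ($g\le G$), $z_0$ and $z_{g,a}$ ($g\le G$, $a\le m$). List the $f_l$ in order and insert $f_g^\circ$ just before $f_{gq}$. Call the resulting list $e_1,\dots,e_{d-1}$, and let $e_0=0$. Before normalization, the columns are:

- $d-1$ *strong* variables $e_i-\rho e_{i-1}$;
- one *weak* variable $z_0$;
- $G$ groups of $m$ *decoys* $h_g+\nu z_0+z_{g,a}$, where $h_g=\omega\sum_lh(l-gq)f_l$.

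The mean is
$$\mu=M\mu_0+\theta_0z_0,\qquad \mu_0=\sum_lf_l+\sum_g\gamma_gf_g^\circ,\qquad \theta_0=\nu G\,E\max_{a\le m}z_{1,a}'\varepsilon.$$
The numbers $\gamma_g\in[1-2\rho/3,1]$ and $M\ge2\theta_0$ are specified in the Appendix. The relevant variables are the strong ones and the weak one.

The search is led to take one decoy from each group, and it takes the one with the largest noise. These choices shift the statistic of the weak variable by about $-\theta_0$, which cancels its coefficient.

## 4 Main theoretical result

The conditions involve a constant $C$, which is supplied by the theorems.

**C1** (Design) Condition (1) holds with $d^*\ge Cd$.

**C2** (Dimensions) $p\to\infty$, $\log p=o(n)$ and $n\ge Cd\log p$.

**C3** (Signal) $\beta_*\ge M_0\sigma\sqrt{2(\log p)/n}+C\sigma\sqrt{d\ell_d/n}$.

**Theorem 2.** *Fix any $\eta>0$ and $M_0>\sqrt{1+\eta}/c_*$. There is a constant $C=C(c_*,c^*,\eta,M_0)$ such that, under C1–C3,*
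$$P\{I\subset\widehat I_1,\ |\widehat I_1|\le Cd,\ \widehat I_2=I\}\to1.$$
*The residual mean square of the model $\widehat I_1$ is ratio-consistent for $\sigma^2$.*

In particular, the least squares estimators based on $\widehat I_2$ equal the oracle estimators with probability tending to one. Both terms in C3 are necessary.

**Theorem 3.** *Fix $\eta>0$ and $c_*<1<c^*$, and assume (5). Both examples satisfy (1) for large $n$.*

*(i) In Example 1, if $0<M_0<\sqrt{1+\eta}/c_*$ and $\log d=o(\log p)$, then $P\{I\subset\widehat I_1\}\to0$.*

*(ii) In Example 2, $\beta_*\ge c\,\sigma\sqrt{d\ell_d/n}$ for a constant $c=c(c_*,c^*,A_0)>0$, and yet $P\{I\subset\widehat I_1\}\to0$.*

**Remark 2.** (i) Take $d^*=\lfloor A_0d\rfloor$ in (5), with $A_0$ and $A_1$ large. If $d\ell_d\le\log p$, Theorem 3(i) applies, and otherwise we use Theorem 3(ii). Hence the smallest $\beta_*$ that guarantees consistency over all designs satisfying (1) has the exact order
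$$\sigma\sqrt{\frac{\log p+d\log\log d}{n}}.$$
If $d\ell_d=o(\log p)$, the constant $\sqrt{1+\eta}/c_*$ in Theorem 2 cannot be lowered.

(ii) The conditions of AHYZ also force $M_0>\sqrt{1+\eta}/c_*$, so nothing is lost in the leading constant. Their additional condition for backward deletion is no longer needed.

(iii) Our results have three limitations. The general conditions of AHYZ admit some designs with unbounded upper sparse eigenvalues, which (1) excludes. We do not treat $\eta=0$, which their Theorem 3 covers for very small $d$. Finally, Example 2 uses $d^*=O(d)$ and coefficients of very unequal sizes, and we claim no lower bound for smaller classes.

The obstruction in Example 2 comes from running the forward stage only once.

**Theorem 4.** *Fix any $\eta>0$. There is a constant $C=C(c_*,c^*,\eta)$ such that the following holds under C1, C2 and $\beta_*\ge C\sigma\sqrt{2(\log p)/n}$. With probability tending to one, $\widehat I_\infty=I$, the repeated search makes at most $C\log(2d)$ passes, and every model visited has at most $Cd$ variables.*

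## 5 Appendix

We prove Theorems 1–4 in turn. Symbols introduced within a proof are local to it. Theorem 1 rests on two lemmas, both under (1).

**Lemma 1.** *(a) If $c^*\|v\|^2<d^*t^2$, then at most $c^*\|v\|^2/t^2$ indices satisfy $|x_j'v|\ge t$.*

*(b) Let $|A\cup J|\le d^*$, $r=P_J^\perp X_Ab$, $B=A\setminus J$ and $\lambda\ge\max_{j\in B}|x_j'r|$. Then*
$$c_*\|b_B\|^2\le\|r\|^2\le\lambda\|b_B\|_1,\qquad \|r\|^2\le|B|\lambda^2/c_*.$$

*(c) If also $\lambda<2^{a+1}$ for an integer $a$, then $4^{-a}\|r\|^2\le\sum_{j\in A}\varphi_a(b_j)$, where*
$$\varphi_a(x)=2^{2-a}|x|\,\mathbf 1\{c_*|x|<2^{a+2}\},\qquad \sum_{a\in\mathbb Z}\varphi_a(x)\le32/c_*.$$

**Proof of Lemma 1.** Any $k\le d^*$ of the indices in (a) satisfy $kt^2\le c^*\|v\|^2$. This rules out $k=d^*$ and proves (a).

The vector $r$ is a combination of the columns in $A\cup J$, with coefficient $b_j$ for $j\in B$. Also $\|r\|^2=\sum_{j\in B}b_jx_j'r$. These facts give the first two inequalities of (b), and hence
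$$\|r\|^2=2\|r\|^2-\|r\|^2\le\sum_{j\in B}(2\lambda|b_j|-c_*b_j^2).$$
Each summand is at most $\lambda^2/c_*$, and under (c) it is at most $4^a\varphi_a(b_j)$. The nonzero terms of $\sum_a\varphi_a(x)$ form a geometric series with ratio $1/2$ and first term below $16/c_*$. □

In particular, $\|P_J^\perp x_j\|^2\ge c_*$ for $j\notin J$ and $|J|<d^*$. Moreover, if $|J|+d\le d^*$ and $I\not\subset J$, then
$$\lambda(J)\ge c_*\theta_*,\qquad \|P_J^\perp\mu\|^2\le d\lambda(J)^2/c_*. \tag{6}$$

**Lemma 2.** *Let $r_1,\dots,r_k$, with $k\le K$, satisfy $0<\|r_l\|^2\le D$ and $\|r_l-r_{l'}\|^2=\big|\|r_l\|^2-\|r_{l'}\|^2\big|$. If $128c^*D<d^*t^2$, then*
$$\#\{j:\max_l|x_j'r_l|\ge t\}\le8c^*(\lceil\log_2K\rceil+2)^3D/t^2.$$

**Proof of Lemma 2.** Let $k_0=\lceil\log_2K\rceil$. For $0\le s\le k_0$, divide $(0,D]$ into $2^s$ equal half-open intervals. For each interval containing some $\|r_l\|^2$, choose one such $r_l$ as its representative. Let $r_l^{(s)}$ be the representative of the interval containing $\|r_l\|^2$. Set $r_l^{(-1)}=0$ and $r_l^{(k_0+1)}=r_l$.

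For $0\le s\le k_0+1$, the increment $r_l^{(s)}-r_l^{(s-1)}$ takes at most $2^s$ values as $l$ varies, and has squared length at most $2^{1-s}D$. The numbers
$$t_s=t\Big\{\frac1{2(k_0+2)}+\frac{2^{-s/2}}8\Big\}$$
sum to less than $t$. So if $|x_j'r_l|\ge t$, then for some $s$ an increment $v$ of level $s$ has $|x_j'v|\ge t_s$.

Since $c^*\|v\|^2/t_s^2\le128c^*D/t^2<d^*$, Lemma 1(a) applies. It allows at most $8c^*2^{-s}(k_0+2)^2D/t^2$ indices for each $v$. Summing over increments and levels gives the bound. □

**Proof of Theorem 1.** (i) Take an admissible sequence of length $k\le K+1$, and let $r_l=P_{J_l}^\perp\mu$ for $l<k$. Assign $l$ to class $a$ if $2^a\le\lambda(J_l)<2^{a+1}$. For each nonempty class, let $D_a$ be the largest $\|r_l\|^2$ in it and let $t_a=\kappa2^a$. By Lemma 1(c),
$$\sum_aD_a/t_a^2\le32d/(c_*\kappa^2)\le K. \tag{7}$$
A step taken from class $a$ decreases $\|r_l\|^2$ by at least $t_a^2$. The class therefore has at most $D_a/t_a^2$ members, and $k\le K$. Initial segments of admissible sequences are admissible, so no longer sequence exists.

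The projections are nested, so Lemma 2 applies to each class with $D=D_a$ and $t=t_a$. Summing its bounds and using (7) gives $|\mathcal P(\pi)|\le N$.

(ii) For $j\notin J$, the score $t_j(J)$ is a deterministic function of the coordinates of $X'y$ in $J\cup\{j\}$. It can thus be evaluated with any vector $z$ in place of $X'y$. Fix $k\le K$. For $\pi=(j_1,\dots,j_k)\in\mathscr C$ and $J=J(\pi)$, let $O_\pi$ be the set of vectors $z_J$ such that, for each $l$, the variable $j_l$ beats $j_{l+1},\dots,j_k$ in the forward comparison at $J_{l-1}$.

If $\widehat\pi$ begins with $\pi$, then $X_J'y\in O_\pi$. This last event depends only on $P_J\varepsilon$, which is independent of $F_\pi$. So the summand in (4) is at most
$$P(F_\pi)\,E\big[e^{\|P_J\varepsilon\|^2/4}\mathbf 1\{X_J'y\in O_\pi\}\big].$$
By (1), the density of $v=X_J'\varepsilon$, multiplied by $e^{\|P_J\varepsilon\|^2/4}$, is at most $(2\pi c_*)^{-k/2}\exp\{-\|v\|^2/(4c^*)\}$. The expectation is therefore at most
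$$(2c^*/c_*)^{K/2}P\{Z_J\in O_\pi\}, \tag{8}$$
where $Z_1,\dots,Z_p$ are independent and $Z_j\sim N(x_j'\mu,2c^*)$.

Independently of $Z$, form a random set $R$ by including each index independently with probability $q=K/(K+N)$. We claim that the events
$$E_\pi=\{Z_{J(\pi)}\in O_\pi,\ R\cap\mathcal P(\pi)=J(\pi)\}$$
are disjoint for distinct $\pi\in\mathscr C$ of length $k$.

Suppose that $E_\pi$ and $E_{\bar\pi}$ both occur, and that the sequences first differ at position $l$, with entries $j_l\ne\bar\jmath_l$. Both entries lie in $R$. Both also lie in $\mathcal A(J_{l-1})$, which is contained in both pools. Hence $\bar\jmath_l$ appears after position $l$ in $\pi$, and $j_l$ appears after position $l$ in $\bar\pi$. Each then beats the other at $J_{l-1}$ for the same vector $Z$, which is impossible.

Now
$$P\{R\cap\mathcal P(\pi)=J(\pi)\}\ge q^K(1-q)^N\ge\{e(1+N/K)\}^{-K}.$$
By disjointness, the sum of $P\{Z_{J(\pi)}\in O_\pi\}$ over sequences of length $k$ is at most $\{e(1+N/K)\}^K$. Combining this with (8) and summing over $0\le k\le K$ proves (4). □

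Theorem 2 needs two further lemmas. Lemma 3 shows that irrelevant variables cannot protect one another from deletion, however they were chosen. Lemma 4 is a standard chi-square bound.

**Lemma 3.** *Assume (1) and $p\to\infty$, and fix $\zeta\in(0,1]$. There is a constant $C_1=C_1(c_*,c^*,\zeta)$ such that the following holds with probability tending to one. Every nonempty set $S$ disjoint from $I$, with $d+C_1|S|\le d^*$, has more than $c_*|S|/10$ members $j$ with*
$$t_j(I\cup S)\le(1+\zeta)\tau.$$

**Proof of Lemma 3.** Let $\epsilon_0=c_*/10$, and choose an integer $k_1$ with $(10/11)^{k_1}\le\epsilon_0$. Put
$$q=\epsilon_0c_*/k_1,\qquad \delta=q\zeta,\qquad k_2=1+\lfloor\delta^{-2}\log(1/c_*)\rfloor,$$
$$\delta_1=\delta\sqrt{c_*/k_2},\qquad C_1=17(c^*/\delta_1)^2.$$
We may assume $d+C_1\le d^*$. For $j\notin I$ let $w_j=P_I^\perp x_j$. These vectors have length at most one and satisfy (1) with order $d^*-d$. Also $w_j'v=x_j'v$ for $v$ in their span, so Lemma 1(a) applies to them.

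Call $S$ *bad* if it satisfies the size restriction but violates the conclusion. We show that the bad sets lie in a small deterministic family.

*Step 1. Local contrasts.* Join $j$ and $k$ by an edge if $|w_j'w_k|\ge\delta_1$. By Lemma 1(a), all degrees are at most $c^*/\delta_1^2$. For a connected set $B\ni j$ with $|B|\le k_2$, let $u(j,B)$ be the normalized residual of $w_j$ on $\{w_k:k\in B\setminus\{j\}\}$. It is a combination of the $w_k$, $k\in B$, whose coefficients have $\ell_1$ norm at most $\sqrt{k_2/c_*}=\delta/\delta_1$.

There are $O(p)$ such pairs $(j,B)$, and $P\{|N(0,1)|>\tau\}\le1/(p\tau)$. So the event
$$\Omega=\{|u(j,B)'\varepsilon|\le\tau\text{ for all such }(j,B)\}$$
has probability tending to one.

Fix an outcome in $\Omega$ and a bad set $S$ of size $s$. Let $b$ be the vector of least squares coefficients of $\varepsilon$ on $\{w_j:j\in S\}$. Since $|w_j'\varepsilon|\le\tau$,
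$$\|b\|\le\sqrt s\,\tau/c_*,\qquad \|b\|_1\le s\tau/c_*.$$
The score $t_j(I\cup S)$ equals $|b_j|$ times the distance from $w_j$ to the span of the other $w_k$, $k\in S$. The set $S_1$ of members of $S$ whose score exceeds $(1+\zeta)\tau$ has size at least $(1-\epsilon_0)s$. Hence
$$\|(P_{I\cup S}-P_I)\varepsilon\|^2\ge c_*\|b\|^2\ge0.9c_*s\tau^2. \tag{9}$$

For $j\in S_1$, start with $B=\{j\}$. While some $k\in S\setminus B$ has $|u(j,B)'w_k|>\delta$, add it to $B$. By the $\ell_1$ bound, $B$ stays connected. Each addition multiplies the squared residual length of $w_j$ by at most $1-\delta^2$. This squared length stays in $[c_*,1]$, so the process ends with $|B|\le k_2$.

The final contrast $u_j$ has $|u_j'w_k|\le\delta$ for all $k\in S\setminus\{j\}$. Furthermore, $u_j'\varepsilon=\sum_{k\in S}b_ku_j'w_k$ and $|b_ju_j'w_j|\ge t_j(I\cup S)$. Therefore
$$\Big|\sum_{k\ne j}(qb_k/\tau)\,u_j'w_k\Big|\ge q\zeta=\delta. \tag{10}$$

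*Step 2. Containers.* Consider an integer vector $\xi$ with at most $s$ nonzero entries and $\|\xi\|^2\le4s$. Put $v(\xi)=\sum_k\xi_kw_k$. Let $\Gamma(\xi)$ be the set of vertices within graph distance $k_2$ of
$$\operatorname{supp}(\xi)\cup\{k:|w_k'v(\xi)|\ge\delta_1/2\}.$$
Since $\|v(\xi)\|^2\le4c^*s$, Lemma 1(a) and the degree bound give $|\Gamma(\xi)|\le C_2s$ for a constant $C_2$.

Using auxiliary randomness, round each $qb_k/\tau$, $k\in S$, independently to one of its two neighbouring integers $\xi_k$, preserving the mean. Then $\|\xi\|\le(1+q/c_*)\sqrt s\le2\sqrt s$ and $E\|\xi\|_1\le qs/c_*$.

For $j\in S_1$, let $Y=\sum_{k\ne j}\xi_ku_j'w_k$, with mean $a$ and variance $V$. By (10), $|a|\ge\delta$. The centred summands are independent and bounded by $\delta$, so
$$EY^4\le a^4+6a^2V+4|a|\delta V+3V^2+\delta^2V\le6(a^2+V)^2.$$
The Paley–Zygmund inequality gives $P\{|Y|\ge\delta/2\}\ge(9/16)/6>1/11$.

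On this event $j\in\Gamma(\xi)$. This is immediate if $\xi_j\ne0$. Otherwise $Y=u_j'v(\xi)$, and the $\ell_1$ bound yields some $k\in B$ with $|w_k'v(\xi)|\ge\delta_1/2$.

Take $k_1$ independent roundings $\xi^{(i)}$, and let $S_0=S\setminus\bigcup_i\Gamma(\xi^{(i)})$. Then $E|S_0|\le2\epsilon_0s$ and $\sum_iE\|\xi^{(i)}\|_1\le\epsilon_0s$. Some realization therefore satisfies
$$|S_0|+\sum_i\|\xi^{(i)}\|_1\le3\epsilon_0s.$$

*Step 3. Counting.* Such a set $S_0$ and vectors $\xi^{(i)}$ can be encoded by $\lfloor3\epsilon_0s\rfloor$ symbols. Each symbol is a member of $S_0$, a signed coordinate vector for one of the $\xi^{(i)}$, or a blank. The rest of $S$ is a subset of $\bigcup_i\Gamma(\xi^{(i)})$. Thus, on $\Omega$, all bad sets of size $s$ lie in a deterministic family with at most
$$\{(2k_1+2)p\}^{3\epsilon_0s}\,2^{k_1C_2s}$$
members.

Since $P\{\chi_s^2\ge x\}\le2^{s/2}e^{-x/4}$, a fixed set satisfies (9) with probability at most $2^{s/2}p^{-0.45c_*s}$. As $3\epsilon_0=0.3c_*$, a bad set exists with probability at most
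$$P(\Omega^c)+\sum_{s\ge1}(C_3p^{-0.15c_*})^s\to0,$$
where $C_3$ is a constant. □

**Lemma 4.** *For fixed $\zeta>0$ and $p\to\infty$, uniformly in deterministic $J$ and $x\ge0$,*
$$P\{\|(P_{J\cup S}-P_J)\varepsilon\|^2>(1+\zeta)|S|\tau^2+4x\text{ for some }S\}=o(e^{-x}).$$

**Proof of Lemma 4.** Use $P\{\chi_s^2>v\}\le(1-a)^{-s/2}e^{-av/2}$ with $a=(1+\zeta/2)/(1+\zeta)\ge1/2$. Summing over the at most $p^s$ sets of each size $s$ gives the bound $e^{-x}\sum_{s\ge1}\{(1-a)^{-1/2}p^{-\zeta/2}\}^s$. □

**Proof of Theorem 2.** Define $\delta\in(0,1/3)$ by $(1-3\delta)c_*M_0=\sqrt{1+\eta}$. Take $\kappa=\delta\sqrt{c_*}$ in Theorem 1, and put $z=\sqrt{2H+\tau}$. Since $H\le C_0d\ell_d$, condition C3 gives, for large $C$ and $n$,
$$\sqrt{1+\eta}\,\tau\le(1-3\delta)c_*\theta_*,\qquad z\le\delta c_*\theta_*. \tag{11}$$
Since $\ell_d=o(\log p)$, we also have $H=o(d\tau^2)$, and $H+\tau^2=o(n)$ by C2.

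*Step 1. The noise.* With probability tending to one, $\|\varepsilon\|^2=n\{1+o(1)\}$, and the following bounds hold for the index set $J$ of every admissible initial segment of $\widehat\pi$:
$$\|P_J\varepsilon\|^2\le4H+\tau, \tag{12}$$
$$\max_{j\notin J}|u_{j,J}'\varepsilon|\le\tau+z,\qquad |u_{j^*,J}'\varepsilon|\le z\ \text{ if }I\not\subset J, \tag{13}$$
$$\|(P_{J\cup S}-P_J)\varepsilon\|^2\le(1+\eta/2)|S|\tau^2+4H\quad\text{for all }S. \tag{14}$$
Here $j^*$ is the first index attaining $\lambda(J)$.

Indeed, by (4) and Markov's inequality, (12) fails with probability at most $e^{-\tau/4}$. For fixed $J$, the other bounds depend only on $P_J^\perp\varepsilon$. They fail with probability $o(e^{-H})$, by the normal tail bound and Lemma 4, so (4) applies again. We work on this event and on the event of Lemma 3, with $\zeta$ such that $(1+\zeta)^2<1+\eta$.

*Step 2. The forward stage covers $I$.* Let $J$ come from an admissible initial segment, with $I\not\subset J$. Write $\lambda=\lambda(J)$, and let $j$ be the next variable of $\widehat\pi$. By (6), (11) and (13),
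$$t_j(J)\ge t_{j^*}(J)\ge(1-\delta)\lambda,\qquad |u_{j,J}'\mu|\ge(1-\delta)\lambda-\tau-z\ge\delta\lambda.$$
Hence $|x_j'P_J^\perp\mu|\ge\sqrt{c_*}\delta\lambda=\kappa\lambda$, and the extended segment is admissible.

For large $C$ we have $\alpha d/c_*\le\delta^2$. Then (6) and (11) give
$$\sqrt{\alpha L(J)}\le\sqrt\alpha\,(\|P_J^\perp\mu\|+\|\varepsilon\|)\le\delta\lambda+\{1+o(1)\}(1-3\delta)\lambda<t_j(J).$$
By (2), the addition is accepted. Induction and Theorem 1(i) show that Stage I reaches a model $J^0\supset I$ along an admissible sequence, with $|J^0|\le K$.

*Step 3. Few further variables are added.* Let $s_0=\lfloor16H/(\eta\tau^2)\rfloor+1$, and suppose that $s_0$ further additions are accepted. By (12) and (14), all the models involved have $L=n\{1+o(1)\}$. By (2), each addition then decreases $L$ by at least $(1+3\eta/4)\tau^2$. Now (14) gives $\eta s_0\tau^2/4\le4H$, contradicting the choice of $s_0$.

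It follows that
$$|\widehat I_1|\le K+\frac{16H}{\eta\tau^2}\le2K,\qquad \|P_{\widehat I_1}\varepsilon\|^2\le16(1+1/\eta)H+\tau. \tag{15}$$
Consequently $L(J)=n\{1+o(1)\}$ uniformly over $I\subset J\subset\widehat I_1$. This proves the assertion on the residual mean square.

*Step 4. The backward stage ends at $I$.* For $I\subset J\subset\widehat I_1$, the threshold in (3) is $\{1+\eta+o(1)\}\tau^2$. For large $C$ and $n$, (15) gives $\|P_{\widehat I_1}\varepsilon\|\le\delta c_*\theta_*$. Every $i\in I$ thus satisfies
$$t_i(J)\ge\sqrt{c_*}\,\theta_*-\|P_{\widehat I_1}\varepsilon\|\ge\frac{1-\delta}{1-3\delta}\sqrt{1+\eta}\,\tau,$$
so its squared score exceeds the threshold.

If $J\ne I$, Lemma 3 supplies a member of $J\setminus I$ whose squared score is below the threshold. The variable with the smallest score is then irrelevant and is deleted. Stage II therefore continues until $J=I$, and stops there. □

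**Proof of Theorem 3.** Note that (5) implies $\alpha\to0$.

(i) The Gram matrix of the relevant columns has eigenvalues $c_*$ and $1+(1-c_*)/(d-1)$, so (1) holds for large $d$. For $i\in I$ we have $x_i'\mu=c_*M_0\tau$. Also $\max_{i\in I}|x_i'\varepsilon|=o_P(\tau)$. Therefore
$$\max_j|x_j'y|\le\{\max(1,c_*M_0)+o_P(1)\}\tau.$$
All inner products between distinct columns are $o(1)$, so the same bound holds for the scores after the first step. At that point $L\ge\|P_I^\perp\varepsilon\|^2-O_P(\tau^2)=n\{1-o_P(1)\}$. By (2), the search stops with a single variable, with probability tending to one.

(ii) *Step 1. The design and the coefficients.* For $s\ge0$, the sequence $h(s)$ is nonnegative and nonincreasing, sums to one, and is at most $1/\{(s+1)\Lambda\}$. Also $h(-1-s)=-h(s)$. At $x\in(0,\pi]$, its Fourier transform has modulus
$$2\Big|\sum_{s\ge0}h(s)\sin\{(s+\tfrac12)x\}\Big|.$$
The terms with $s<s_0=\lfloor1/x\rfloor$ contribute at most $1/\Lambda$ to the sum. By Abel summation, the rest contribute at most $h(s_0)/\sin(x/2)\le\pi/\Lambda$. Convolution with $h$ thus has norm at most $9/\Lambda$, and so
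$$\|(h_1,\dots,h_G)\|_{\rm op}\le9/\Lambda. \tag{16}$$
Any $d^*$ or fewer of the unnormalized columns differ from orthonormal columns by a matrix of norm at most $\rho+9\sqrt m/\Lambda+\nu\sqrt{d^*}\le3\rho$. By the choice of $\rho$, (1) holds after normalization.

Write $\mu_0=\sum_ia_i(e_i-\rho e_{i-1})$, with $a_d=0$. Then $a_i=e_i'\mu_0+\rho a_{i+1}\ge1/2$. Since $M\ge2\theta_0$, we get $\theta_*=\theta_0$. Finally, $\theta_0\asymp\nu G\sqrt{\log m}\asymp\sqrt{d\ell_d}$.

*Step 2. Residuals for the response $\mu_0$.* The *intended order* lists the strong variables in turn, with one decoy from group $g$ placed just before the strong variable having $e_i=f_g^\circ$. Consider a proper initial segment $J$ of this order. It consists of the first $i$ strong variables and of decoys $(g,a_g)$ for $g\le k$. Let $t$ be the least $l$ with $f_l\notin\{e_1,\dots,e_i\}$, so that $t\ge kq$.

Define $B_{lg}=\omega h(l-gq)$ for $l\ge t$ and $g\le k$. The model space is the orthogonal sum of $\operatorname{span}(e_1,\dots,e_i)$ and the span of
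$$w_g=\sum_{l\ge t}B_{lg}f_l+\nu z_0+z_{g,a_g},\qquad g\le k.$$
The Gram matrix of the $w_g$ dominates the identity. Hence
$$\|P_Jx\|^2\le\sum_{g\le k}(w_g'x)^2\quad\text{for }x\perp e_1,\dots,e_i. \tag{17}$$

The entries of $B$ are nonnegative and nonincreasing in $l$. Its column sums are at most one, and its row sums are at most $h(0)+1/q\le\rho/8$. So $v\mapsto\mathbf 1-BB'v$ maps the unit cube into itself and is a contraction in the maximum norm. Its fixed point $v$ has $1-\rho/8\le v_l\le1$ and is nondecreasing in $l$. The vector $b=B'v$ has entries in $[0,1]$, at most $W$ of which are nonzero. Put
$$r^0=\sum_{l\ge t}v_lf_l+\sum_{g:\,f_g^\circ\notin\{e_1,\dots,e_i\}}\gamma_gf_g^\circ-\sum_{g\le k}b_gz_{g,a_g}.$$
This vector is orthogonal to the model space, and $\mu_0-r^0+\nu(\sum_gb_g)z_0$ lies in that space. Therefore
$$\|P_J^\perp\mu_0-r^0\|\le\nu W=O(d^{-1/4}). \tag{18}$$

*Step 3. Scores for the response $\mu_0$.* By (16), an unselected decoy has squared residual length $1+O(\Lambda^{-2})$. Let $\Delta_t=v_t$ and $\Delta_l=v_l-v_{l-1}\ge0$ for $l>t$. By (18), an unselected decoy of any group $g$ has score $\Phi_g+O(\Lambda^{-2})$, where
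$$\Phi_g=\omega\sum_{l\ge t}h(l-gq)v_l=\omega\sum_{l\ge t}\Delta_lT(l-gq)\in[0,\omega].$$
The summation by parts has no boundary term, because $d-1-G\ge Gq+W$.

Suppose that $t=gq$. Then $\Phi_g\ge\omega(1-\rho/8)\ge1-5\rho/8$. The function $1-T$ is even and subadditive, so $|T(s)-T(s')|\le1-T(s-s')$. For $g'\ne g$ this gives
$$\Phi_g-\Phi_{g'}\ge\omega\Big(\Delta_t-\sum_{l>t}\Delta_l\Big)\{1-T(gq-g'q)\}\ge\frac1{3\Lambda}.$$
Thus, when $e_{i+1}=f_g^\circ$, group $g$ has strictly the highest score among the decoys. This holds both before and after one of its members is selected.

Let $s_g$ and $\bar s_g$ be its scores at these two times. They depend neither on the $\gamma$'s nor, by symmetry, on which decoys were selected. Before the selection, the residuals of the members of group $g$ are $\tilde h+z_{g,a}$. Here $\tilde h=P_J^\perp(h_g+\nu z_0)$ is orthogonal to the $z_{g,a}$, and is nonzero because $s_g>0$. The residuals therefore have a common correlation $c\in(0,1)$, and
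$$\bar s_g=s_g\sqrt{(1-c)/(1+c)}<s_g.$$
Define $\gamma_g=(s_g+\bar s_g)/2$. It lies in $[1-2\rho/3,1]$ for large $d$.

By (16)–(18), the remaining scores behave as follows.

- The next strong variable has score exactly $\gamma_g$ if $e_{i+1}=f_g^\circ$. Otherwise its score is at least $1-\rho/8-o(1)$.
- A later strong variable has squared residual length at least $(1+\rho^2)(1-81/\Lambda^2)\ge1$. Its score is at most $1-\rho(1-2\rho/3)+o(1)\le1-5\rho/6+o(1)$.
- The weak variable has score $o(1)$, and the padding columns have score zero.

At every step, then, the intended variable or group wins by a positive margin.

*Step 4. Adding the noise.* Each score for $y$ differs from $M$ times the score for $\mu_0$ by at most $\theta_0+\|\varepsilon\|$. Choose $M\ge2\theta_0$ so that $M$ times the smallest margin exceeds $2(\theta_0+2\sqrt n)$. On the event $\|\varepsilon\|\le2\sqrt n$, the path $\widehat\pi$ follows the intended order. Within group $g$, the scores are proportional to the positive numbers $\tilde h'y+z_{g,a}'\varepsilon$. So $a_g$ maximizes $z_{g,a}'\varepsilon$.

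Let $J$ be the model at the end of the intended order. The normalized residual of $z_0$ is $u=(z_0-\nu\sum_gz_{g,a_g})/\sqrt{1+\nu^2G}$, and
$$u'y=\frac{\theta_0+z_0'\varepsilon-\nu\sum_g\max_az_{g,a}'\varepsilon}{\sqrt{1+\nu^2G}}.$$
The right side has mean zero. Its variance is at most one, by the Gaussian Poincaré inequality for each maximum. So the weak variable has score $O_P(1)$.

An unselected decoy has score at most $|z_{g,a}'\varepsilon|+\nu|u'y|$, and a padding column has score $|x_j'\varepsilon|$. All scores are thus at most $\tau+O_P(1)$. The specified columns span $d+Gm=o(n)$ dimensions, so $L(J)\ge n\{1-o_P(1)\}$. By (2), with probability tending to one, Stage I stops at $J$ or earlier and omits the weak variable. □

**Proof of Theorem 4.** Choose $\zeta\in(0,1]$ with $(1+3\zeta)^2\le1+\eta/2$. Let $b^J$ be the least squares coefficient vector of the model $J$, extended by zeros. With probability tending to one, all of the following hold:

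- the conclusion of Lemma 3;
- $L(I)=n\{1+o(1)\}$;
- $\min_{i\in I}|b_i^I|\ge\theta_*-\tau/\sqrt{c_*}\ge\theta_*/2$;
- by Lemma 4 and (1), for all $S$ with $|I\cup S|\le d^*$,
$$c_*\|b^{I\cup S}-b^I\|^2\le L(I)-L(I\cup S)\le(1+\eta/4)|S|\tau^2. \tag{19}$$

We work on this event. The constants $C_4,\dots,C_7$ below do not depend on $C$. Put
$$\mathcal E(J)=n\{\mathrm{BICP}(J)-\mathrm{BICP}(I)\}.$$
For $|J|+d\le d^*$, Lemma 1(b) applied to $P_{J\cup I}y$ gives
$$L(J)-L(J\cup I)\le\frac{|I\setminus J|}{c_*}\max_{j\in I}(x_j'P_J^\perp y)^2\le\frac{|I\setminus J|}{c_*}\max_{j\notin J}t_j(J)^2. \tag{20}$$

*Step 1. All visited models are small.* Let $K_1=\lfloor64d/c_*\rfloor+1$ and $\lambda_0=32\tau\sqrt{(1+\eta)/c_*}$. Let $J_k$ consist of the first $k$ entries of $\widehat\pi$, and put $A=J_{K_1}\cup I$. By (19),
$$\|b^A_{A\setminus I}\|_1\le K_1\lambda_0/32.$$
Suppose that $\max_{j\in A}|x_j'P_{J_k}^\perp y|\ge\lambda_0$ for all $k<K_1$. Assign $k$ to class $a$ if this maximum lies in $[2^a,2^{a+1})$. A step from class $a$ decreases $\|P_{J_k}^\perp P_Ay\|^2$ by at least $4^a$. Lemma 1(c), applied to $P_Ay$, yields
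$$K_1\le\sum_{a:\,2^{a+1}>\lambda_0}\ \sum_{j\in A}\varphi_a(b_j^A)\le\frac{32d}{c_*}+\frac{16\|b^A_{A\setminus I}\|_1}{\lambda_0}<K_1.$$
This is a contradiction. So the maximum is below $\lambda_0$ for some $k<K_1$, and (20) gives $L(J_{K_1})\le L(I)+d\lambda_0^2/c_*$.

If the first forward stage stops at some $J$ before reaching $J_{K_1}$, then (2) and (20) give $(1-d\alpha/c_*)L(J)\le L(I)$. In either case, this stage visits a model of size at most $K_1$ with
$$\mathcal E\le C_4d\tau^2. \tag{21}$$
All later models satisfy (21) as well.

Let $K_2=K_1+\lceil2(C_4+2+\eta)d/\eta\rceil$. Taking $C$ large makes $K_2\tau^2/n$ as small as we please. For $|J|\le K_2$, (19) and $L(J)\ge L(J\cup I)$ then give
$$\mathcal E(J)\ge\{\eta|J|/2-(1+\eta)d\}\tau^2.$$
At $|J|=K_2$ this contradicts (21), so that size is never reached. Similarly, (19) and (21) show that all the later models satisfy
$$\frac{1+\eta/2}{1+\eta}\le\frac{L(J)}n\le2. \tag{22}$$

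*Step 2. The outcome of a backward stage.* Let $J$ be such an outcome, and put
$$S=J\setminus I,\qquad B=I\setminus J,\qquad A=J\cup I,\qquad R=L(J)-L(A).$$
By (3) and (22), $t_j(J)>(1+3\zeta)\tau$ for all $j\in J$.

Write $t_j(J)=|b_j^J|/\sqrt{g_j^J}$, where $g_j^J\ge1$ is the diagonal entry of $(X_J'X_J)^{-1}$ for $j$. The $J$-block of $(X_A'X_A)^{-1}$ exceeds $(X_J'X_J)^{-1}$ by a positive semidefinite matrix of rank at most $|B|$ and norm at most $1/c_*$. Together with (1), this gives
$$\sum_{j\in J}(g_j^A-g_j^J)\le|B|/c_*,\qquad \|b^A-b^J\|^2\le R/c_*.$$
Thus, with at most $|B|/(c_*\zeta)+R/(c_*\zeta^2\tau^2)$ exceptions, the members of $S$ satisfy
$$t_j(A)\ge\frac{t_j(J)-\zeta\tau}{\sqrt{1+\zeta}}>(1+\zeta)\tau.$$
Lemma 3 now implies
$$|S|\tau^2\le C_5(R+|B|\tau^2). \tag{23}$$
In particular, $B=\emptyset$ forces $J=I$.

Suppose that $J\ne I$, so that $B\ne\emptyset$. Since $b^J_B=0$, (19) and (23) give
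$$|B|\theta_*^2/4\le\|b_B^I\|^2\le2\|b^A-b^J\|^2+2\|b^A-b^I\|^2\le C_6(R+|B|\tau^2).$$
For large $C$ we conclude that
$$R\ge16(1+\eta)|B|\tau^2/c_*,\qquad \mathcal E(J)\le2R+(1+\eta)|S|\tau^2\le C_7R, \tag{24}$$
where $C_7\ge1$.

*Step 3. Progress in the next pass.* Let $J'\supset J$ be visited in the next forward stage, with $L(J')\ge L(J)-R/2$. Then $L(J')-L(J'\cup I)\ge R/2$. By (20) and (24), the best addition decreases $L$ by an amount
$$g\ge c_*R/(2|B|)\ge8(1+\eta)\tau^2.$$
By (22), it decreases $\mathcal E$ by at least $g/2-(1+\eta)\tau^2\ge g/4$, so it is accepted. The forward stage therefore continues until $L$ has fallen by more than $R/2$. In doing so it decreases $\mathcal E$ by at least
$$R/8\ge\max\{\tau^2,\ \mathcal E(J)/(8C_7)\}.$$

Hence the repeated search can halt only at $I$. Since it does halt, $\widehat I_\infty=I$, and $\mathcal E\ge0$ at every visited model. If pass $k$ ends at $J\ne I$, it follows that
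$$\tau^2\le\mathcal E(J)\le\{1-1/(8C_7)\}^{k-1}C_4d\tau^2.$$
The number of passes is therefore at most $C\log(2d)$. □
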